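# Markovian Projections of Gibbs States: Uniqueness Does Not Imply the Global Markov Property

Claude

*Autonomous unpublished manuscript*

## Abstract

A Gibbs state of a nearest-neighbour interaction is Markov across the boundary of every finite set. The global Markov property asks for the same across infinite boundaries, such as a hyperplane. It holds in Dobrushin's regime and for the extreme states of ferromagnets, and it can fail for extremal states in general. We show that it can fail even when the Gibbs state is **unique**. Our example is an Ising model on $\mathbb Z^2$ with bounded couplings and fields, which therefore has no globally Markov Gibbs state at all. The approach is to read a lattice field as a discrete-time process and to apply the two projections of Discrete-time Iterative Markovian Fitting (D-IMF). We prove that, after a Markovian projection, the Gibbs property is violated by at most a surface term. The counterexample exploits this term. Stationarity removes it, which gives positive results for half-spaces, periodic sets and spin glasses.

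## 1 Introduction

The Markov property across a hyperplane turns a random field into a Markov chain of layers. It is the basis of the infinite-volume transfer operator and of Nelson's construction of quantum fields [15]. The equations that define Gibbs states involve only finite sets, so this property requires a separate proof.

The classical proofs use Dobrushin's contraction or monotonicity [2, 5, 8]. Both control the system after conditioning on an infinite set. Extremality of the state is not enough [12, 13, 19]. Two basic questions have, to our knowledge, remained open; see [3] for a survey of the subject.

- **(Q1)** Is a unique Gibbs state globally Markov?
- **(Q2)** Does every nearest-neighbour interaction have at least one globally Markov Gibbs state?

**Contributions.** We answer both questions using the discrete-time projections of Gushchin et al. [11].

1. **Theory I.** Both answers are negative in every dimension $d\ge2$, already for Ising spins with bounded interactions (§3.2, §3.4, §3.5).
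2. **Theory II.** We prove an infinite-volume substitute for the Pythagorean identity of D-IMF. It shows that stationary Markovian projections preserve the Gibbs property (§3.3).
3. **Applications.** For stationary interactions, (Q1) has a positive answer for periodic sets and for half-spaces of any rational direction. For spin glasses and coordinate hyperplanes, uniqueness is not needed (§4).

**Notations.** Spins take values in a finite set $E$. For $\Lambda\subset\mathbb Z^d$, we write $\sigma_\Lambda$ for the configuration on $\Lambda$ and $\mu_\Lambda$ for its law under $\mu$. The outer vertex boundary is $\partial\Lambda$, and $\partial_e\Lambda$ is the set of edges leaving $\Lambda$. Distances and diameters are in the sup norm. We use $H$, $I$, KL and TV for entropy, mutual information, Kullback–Leibler divergence and total variation distance.

## 2 Background

We first recall Gibbs states and their Markov properties (§2.1), and then the D-IMF procedure (§2.2).

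### 2.1 Gibbs States and the Global Markov Property

**Gibbs states [7].** A nearest-neighbour interaction assigns a function $\Phi_e:E^2\to\mathbb R$ to each edge. For finite $B$, let
$$\gamma_B(\sigma_B\mid\sigma_{B^c})\propto\exp\sum_{e\cap B\ne\emptyset}\Phi_e(\sigma_e).$$
A law $\mu$ is a *Gibbs state* if these kernels are its conditional laws for all finite $B$ (the DLR equations). Gibbs states exist by compactness. The *free* law $\nu_B$ is defined in the same way using only edges inside $B$. An *Ising model* has $E=\{\pm1\}$ and formal weight $\exp(\sum J_{xy}\sigma_x\sigma_y+\sum h_x\sigma_x)$. Fields can be absorbed into the edge terms.

**Global Markov property.** We call $\mu$ *Markov across* $\Lambda$ if $\sigma_\Lambda$ and $\sigma_{\Lambda^c}$ are conditionally independent given $\sigma_{\partial\Lambda}$. It is *globally Markov* if this holds for every $\Lambda$, finite or not.

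### 2.2 Discrete-time Iterative Markovian Fitting

Iterative Markovian Fitting was introduced in continuous time [17, 18]. Its discrete version [11] acts on laws of $(x_0,x_{t_1},\dots,x_{t_N},x_1)$. The *Markovian projection* keeps the laws of consecutive pairs and joins them into a Markov chain. The *reciprocal projection* keeps the endpoints and resamples the interior from a Brownian bridge.

The point of [11] is that this scheme is exact, even with one intermediate time. A law fixed by both projections is the Schrödinger Bridge $q^*$, and each projection $q\mapsto q'$ satisfies
$$\mathrm{KL}(q\|q^*)=\mathrm{KL}(q\|q')+\mathrm{KL}(q'\|q^*)\tag{1}$$
when the terms are finite [11, Theorem 3.1 and Proposition B.1]. Hence **a law at finite divergence from $q^*$ that returns to itself after one cycle is Markov**.

## 3 Markovian Projections of Gibbs States

In §3.1, we define the two projections for lattice fields and restate (Q1) in their terms. In §3.2, we state the main theorem. In §3.3, we determine what remains of (1) in infinite volume. In §3.4 and §3.5, we construct the counterexample. All proofs are in Appendix B.

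### 3.1 Markovian and reciprocal projections on the lattice

A *time function* is a map $t:\mathbb Z^d\to\mathbb Z$ with $|t(x)-t(y)|\le1$ for neighbours $x,y$. It splits a configuration into layers $X_k=\sigma_{\{t=k\}}$. Every set $\Lambda$ gives a time function with one intermediate layer: take $t=-1$ on $\Lambda$, $t=0$ on $\partial\Lambda$, and $t=1$ elsewhere.

**Definition 3.1 (Markovian projection).** The law $\mathrm{proj}_{\mathcal M}(\mu)$ makes $(X_k)$ a Markov chain in which every pair $(X_k,X_{k+1})$ has the same law as under $\mu$.

**Definition 3.2 (Reciprocal projection).** For finite $B$, the law $\mathrm{proj}^B_{\mathcal R}(\mu)$ keeps $\sigma_{B^c}$ and resamples $\sigma_B$ from $\gamma_B$.

Thus $\gamma_B$ plays the role of the bridge, and Gibbs states are the reciprocal processes. Suppose the Gibbs state $\mu$ is unique. For any law $m$, every limit point of $\mathrm{proj}^B_{\mathcal R}(m)$ as $B\uparrow\mathbb Z^d$ is Gibbs. Therefore
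$$\lim_{B\uparrow\mathbb Z^d}\mathrm{proj}^B_{\mathcal R}\big(\mathrm{proj}_{\mathcal M}(\mu)\big)=\mu .$$
So a unique Gibbs state always returns to itself after one D-IMF cycle. Question (Q1) asks whether this still forces it to be Markov.

### 3.2 Main Theorem

**Theorem 3.3 (A unique Gibbs state need not be globally Markov).** There is $\beta<\infty$ such that, for every $d\ge2$ and $\delta>0$, some nearest-neighbour Ising model on $\mathbb Z^d$ has the following properties.

1. Every coupling equals $\beta$ or lies in $[-\delta,\delta]$, and every field lies in $[-\delta,\delta]$.
2. The model has exactly one Gibbs state $\mu$.
3. There are $\{\pm1\}$-valued functions $A_+$ and $A_-$ of finitely many spins in $\{x_2>0\}$ and $\{x_2<0\}$, respectively, such that
$$\mu(A_+\ne A_-)\le0.05,\qquad \mu\big(A_+\ne\psi(\sigma_{\{x_2=0\}})\big)\ge0.45$$
for every measurable $\psi$.

Consequently, $\mu$ is not Markov across $\{x_2>0\}$, and the model has no globally Markov Gibbs state.

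The two half-spaces share a bit that cannot be read from the hyperplane between them. Some negative couplings are necessary, since a unique Gibbs state of a ferromagnet is globally Markov [5, 8]. The theorem shows that arbitrarily weak ones suffice.

### 3.3 The D-IMF cycle in infinite volume

For a finite set $\Delta$, we measure the effect of the reciprocal projection on a law $m$ by
$$R_\Delta(m)=\mathbb E_m\,\mathrm{KL}\big(m(\sigma_\Delta\in\cdot\mid\sigma_{\partial\Delta})\,\big\|\,\gamma_\Delta(\cdot\mid\sigma_{\partial\Delta})\big).$$

**Theorem 3.4 (Pythagorean inequality with a surface term).** Let $\mu$ be any Gibbs state, $t$ any time function, and $m=\mathrm{proj}_{\mathcal M}(\mu)$. Let $B$ be finite and put $Y_k=\sigma_{B\cap\{t=k\}}$. If the sets $\Delta_j\cup\partial\Delta_j$ are disjoint subsets of $B$, then
$$\sum_k I_\mu(Y_k;X_{<k}\mid X_{k-1})+\sum_jR_{\Delta_j}(m)\le2\sum_{e\in\partial_eB}\|\Phi_e\|_\infty .\tag{2}$$

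The two sums on the left correspond to the two steps of the cycle. Under stationarity, a nonzero term $R_\Delta$ would recur with positive density, which (2) forbids.

**Theorem 3.5 (Stationary projections preserve the Gibbs property).** Let $(\Phi,t,\mu)$ be random, with $\mu$ a Gibbs state for $\Phi$ and $\mathbb E\|\Phi_e\|_\infty<\infty$. Assume that the joint law of $\Phi$, $\mu$ and the increments of $t$ is translation invariant. Then $\mathrm{proj}_{\mathcal M}(\mu)$ is almost surely a Gibbs state for $\Phi$. In particular, if the Gibbs state is almost surely unique, then $(X_k)$ is almost surely a Markov chain under $\mu$.

### 3.4 A closed-form non-Markov fixed point

A counterexample must have a Markovian projection that is not Gibbs. We therefore look for a bridge with a special move, available only on endpoint pairs that the Markovian projection creates. The state $\mu$ will almost never use this move. The reciprocal projection will use it to remove those pairs.

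**The strip model.** Put a bit in $\{0,1\}$ at each site of $V=\{0,1,2,\dots\}\times\{-2,\dots,2\}$. Cell $n$ consists of columns $5n,\dots,5n+4$. Its sites are labelled as follows, with the axis as the middle row:
$$\begin{array}{ccccc}
a&a&a'&a'&a'\\
a&g&a'&a'&a'\\
f&f&f&p&p\\
b&w&c&c&b'\\
b&b&c&c&b'
\end{array}$$
Consider the polynomial
$$p(1-a')+(c-b'-p)^2+(a'+f-a-2g)^2+(c+f-b-2w)^2.\tag{3}$$
Expand it using $z^2=z$. Any two labels that are multiplied together occupy adjacent sites somewhere in the cell. Place each product on one such edge, and each linear term on one site with that label.

Add the penalty $100(z_u-z_v)^2$ on every edge of the cell joining equal labels. Add it also on the two edges in rows $\pm1$ that lead to cell $n+1$. Call the total $U_n$. The *strip model* has formal weight
$$\exp\Big(-\sum_{n\ge0}(n+n_0)\,U_n\Big).$$

**How it works.** Let $a_n$ and $b_n$ be the bits at $(5n,1)$ and $(5n,-1)$. If $U_n=0$, then
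$$a_n=a_{n+1}\oplus f_n,\qquad b_n=(b_{n+1}+p_n)\oplus f_n,\tag{4}$$
where $f_n$ is free and $p_n=1$ is allowed only when $(a_{n+1},b_{n+1})=(1,0)$.

Two bits thus travel towards the origin. The common flips $f_n$ erase the memory of their boundary value. The move $p_n=1$ repairs a disagreement, and it cannot occur if the bits already agree. In infinite volume, the repair has happened infinitely far away, so the axis carries no trace of it.

**Proposition 3.6.** For $n_0$ large, the strip model has a unique Gibbs state. The event $G=\{U_n=0\text{ for all }n\}$ has probability at least $0.99$. Given $G$, we have $a_0=b_0$ almost surely, and this bit is uniform and independent of the middle row.

Given $G$, the Markovian projection across the axis makes the two bits independent while keeping all $p_n=0$. Resampling a long stretch of the strip then restores their agreement.

### 3.5 Realization with bounded interactions

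The couplings of the strip model grow linearly. To bound them, we replace each site by a large ferromagnetic square, and each strong bond by many weak bonds between distant boundary sites. We call these sites *probes*. They behave like independent noisy copies of one spin.

**Proposition 3.7 (A square acts as one spin).** There are $\beta,C,c>0$ with the following property. Let $Q$ be an $L\times L$ square with the free, zero-field Ising law of coupling $\beta$, and let $r$ be an integer with $1\le r\le L/10$. Let $P$ be a set of sites on the sides of $Q$ at mutual distances greater than $2r+1$. Let $D\subset Q$ be at distance greater than $r$ from $P$.

Then there are numbers $\tau_x\in[\frac12,\tanh4\beta]$ and a kernel $\kappa$ such that the law of $(\sigma_P,\sigma_D)$ is within $C|P|e^{-cr}$ in TV of the following *ideal law*. Draw $\theta\in\{\pm1\}$ uniformly. Given $\theta$, independently draw $\sigma_D\sim\kappa(\theta,\cdot)$ and spins $\sigma_x$, $x\in P$, with means $\tau_x\theta$.

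### 3.6 Relation to Prior Works

**Theory I.** Extremal states that are not globally Markov were constructed by von Weizsäcker [19], Kessler [13] and Israel [12]. One of Israel's examples is translation invariant. To our knowledge, these models have several Gibbs states. Carrying a hidden parity from infinity with growing couplings is an idea from this line of work. Our new ingredient is the repair move $p$, which enforces uniqueness without revealing the bit. Encoding constraints in planar Ising ground states is standard [4].

**Theory II.** The two projections and identity (1) come from [11, 17, 18]. Entropy arguments for Markov properties of translation-invariant states across coordinate hyperplanes are due to Kuik [14] and to Goldstein, Kuik and Schlijper [9]. Theorems 3.4 and 3.5 extend that approach to arbitrary time functions and to random interactions. The last step of their proof follows the usual proof of the variational principle [7].

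**Applications.** Kuik [14] observed that an invertible transfer matrix makes a Gibbs state recoverable from two adjacent hyperplanes. Corollary 4.2 combines his observation with Theorem 3.5.

## 4 Applications

### 4.1 Periodic sets and half-spaces

**Corollary 4.1.** Let $\Phi$ be a stationary random interaction with $\mathbb E\|\Phi_e\|_\infty<\infty$ and an almost surely unique Gibbs state. Deterministic translation-invariant interactions are included. For each of the following sets, this state is almost surely Markov across it:

1. any periodic set;
2. $\{u\cdot x<s\}$, for any nonzero $u\in\mathbb Q^d$ and any $s$;
3. $\{u\cdot x<s\}$, for any nonzero $u\in\mathbb R^d$ and almost every $s$.

So the lack of translation invariance in Theorem 3.3 is unavoidable for a coordinate half-space.

### 4.2 Spin glasses

**Corollary 4.2.** Consider an Ising model with integrable random couplings and fields, all couplings being nonzero almost surely. Let $\mu$ be a random Gibbs state that is jointly stationary with them. Then $\mu$ is almost surely Markov across every coordinate half-space.

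This applies at every positive temperature to a state drawn from a translation-covariant metastate [1, 16] of the Edwards–Anderson model.

## 5 Discussion

**Potential impact.** In an infinite graphical model, separation in the graph is often taken to imply conditional independence once the local conditionals determine the law. Theorem 3.3 shows that this inference is invalid for infinite separators. It fails even with binary variables, degree four, and conditional probabilities bounded away from zero. The theorem also shows that, in infinite dimension, invariance under a full cycle of Markovian fitting does not certify the Markov property. Limitations are discussed in Appendix A.

## A Limitations and Future Work

**Arbitrary sets in translation-invariant models.** Corollary 4.1 does not cover every set; a quadrant is an example. We do not know whether (Q1) holds for all sets when the interaction is translation invariant.

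**Earlier literature.** The papers on the global Markov property are described from memory, and our claim of novelty is to the best of our knowledge. No proof below depends on them.

## B Proofs

We prove the main theorem last, since it uses Propositions 3.6 and 3.7.

### B.1 Proofs for Statements in Section 3.3

**Proof of Theorem 3.4.**

**Stage 1: the Markovian step.** Under $m$ the layers form a Markov chain with the same consecutive pairs as under $\mu$. Hence
$$H_m(\sigma_B)=\sum_kH_m(Y_k\mid Y_{<k})\ge\sum_kH_m(Y_k\mid X_{<k})=\sum_kH_\mu(Y_k\mid X_{k-1}).$$
Write $\mathcal I$ for the first sum in (2). The last expression equals
$$\mathcal I+\sum_kH_\mu(Y_k\mid X_{<k})\ \ge\ \mathcal I+\sum_kH_\mu(Y_k\mid Y_{<k},\sigma_{B^c})=\mathcal I+H_\mu(\sigma_B\mid\sigma_{B^c}).$$

Every edge lies within two consecutive layers, so $\mathbb E_m\log\nu_B=\mathbb E_\mu\log\nu_B$. Using the DLR equations for $\mu$, we get
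$$\mathcal I+\mathrm{KL}(m_B\|\nu_B)\le\mathbb E_\mu\mathrm{KL}\big(\gamma_B(\cdot\mid\sigma_{B^c})\|\nu_B\big)\le2\sum_{e\in\partial_eB}\|\Phi_e\|_\infty .$$
The last inequality holds because its right side bounds $\log(\gamma_B/\nu_B)$ pointwise.

**Stage 2: the reciprocal step.** Let $W=B\setminus\bigcup_j\Delta_j$, which contains every $\partial\Delta_j$. Under $\nu_B$ and given $\sigma_W$, the blocks $\sigma_{\Delta_j}$ are independent with laws $\gamma_{\Delta_j}$. The chain rule and superadditivity of KL with respect to a product law give
$$\mathrm{KL}(m_B\|\nu_B)\ge\sum_j\mathbb E_m\mathrm{KL}\big(m(\sigma_{\Delta_j}\in\cdot\mid\sigma_W)\,\|\,\gamma_{\Delta_j}\big).$$
By convexity, the $j$-th term is at least $R_{\Delta_j}(m)$. ∎

**Proof of Theorem 3.5.** The law $m=\mathrm{proj}_{\mathcal M}(\mu)$ depends only on $\mu$ and the increments of $t$, and its construction commutes with translations. It is measurable in these data, because conditional probabilities given a layer are martingale limits of elementary ones. Thus $\mathbb E R_{\Delta+x}(m)$ does not depend on $x$.

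Fix a cube $\Delta$. A cube $B$ of large side $n$ contains at least $c_\Delta n^d$ disjoint translates of $\Delta\cup\partial\Delta$. Taking expectations in (2) gives $c_\Delta n^d\,\mathbb ER_\Delta(m)=O(n^{d-1})$. Hence, almost surely, $R_\Delta(m)=0$ for all cubes $\Delta$.

For a finite $F\subset\Delta$, consistency of the kernels now shows that the $m$-law of $\sigma_F$ given the other spins of $\Delta\cup\partial\Delta$ is $\gamma_F$. Let $\Delta\uparrow\mathbb Z^d$. By martingale convergence, $m$ is Gibbs. ∎

### B.2 Proofs for Statements in Section 3.4

**Proof of Proposition 3.6.**

**Stage 1: configurations of zero energy.** The sites of each label are connected within the cell. The absolute coefficients of (3) sum to at most $2+9+25+25=61$. So a violated equality penalty gives $U_n\ge39$. If no penalty is violated, $U_n$ equals (3), a nonnegative integer.

It follows that $U_n\ge1$ except on the configurations described by (4). Given $x_{n+1}:=(a_{n+1},b_{n+1})$, each allowed pair $(f_n,p_n)$ determines exactly one such configuration of the cell.

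Let $T(x,y)$ count the zero-energy fillings of cell $n$ with $x_{n+1}=x$ and $x_n=y$. In the order $00,11,01,10$,
$$T=\begin{pmatrix}1&1&0&0\\1&1&0&0\\0&0&1&1\\1&1&1&1\end{pmatrix},\qquad
T^j=2^{j-2}\begin{pmatrix}2&2&0&0\\2&2&0&0\\j-1&j-1&2&2\\j+1&j+1&2&2\end{pmatrix}\quad(j\ge1).$$
The formula for $T^j$ follows by induction. It has two consequences:

- **(i)** Each normalized row of $T^j$ converges to the uniform law on $\{00,11\}$.
- **(ii)** The entries of $\zeta_j:=T^j\mathbf 1$ lie between $2^j$ and $(j+2)2^j$ for all $j\ge0$.

**Stage 2: violations are rare.** Let $T_n(x,y)$ be the total weight of all fillings of cell $n$ with $x_{n+1}=x$ and $x_n=y$. Then $T_n-T$ is nonnegative, with row sums at most $2^{25}e^{-n-n_0}$.

Let $Z_n(x)$ be the partition function of the cells before $n$, given $x_n=x$. Thus $Z_0=\mathbf 1$ and $Z_{n+1}=T_nZ_n$. Put $\epsilon_n=2^{24}(n+2)e^{-n-n_0}$ and choose $n_0$ so that $\sum_n\epsilon_n\le1/200$.

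By (ii), $(T_n-T)\zeta_n\le\epsilon_n\zeta_{n+1}$ entrywise. Induction gives
$$\zeta_n\le Z_n\le\zeta_n\prod_{j<n}(1+\epsilon_j)\le2\zeta_n .$$
Therefore every Gibbs state $\mu$ satisfies
$$\mu(U_n>0\mid\text{cells after }n)=\frac{((T_n-T)Z_n)(x_{n+1})}{Z_{n+1}(x_{n+1})}\le2\epsilon_n.\tag{5}$$
In particular, $\mu(G)\ge0.99$.

**Stage 3: uniqueness.** Let $G_{k,N}=\{U_n=0\text{ for }k\le n<N\}$. Condition on this event and on the cells from $N$ onwards. Then $x_k$ has law proportional to $T^{N-k}(x_N,\cdot)Z_k(\cdot)$. Given $x_k$, the earlier cells have their finite-volume Gibbs law.

By (i), the conditional law of the cells before $k$ converges as $N\to\infty$, uniformly in $x_N$, to a law $\pi_k$ that does not depend on $\mu$. By (5), the $\mu$-law of these cells is within $2\sum_{n\ge k}\epsilon_n$ of $\pi_k$ in TV. Letting $k\to\infty$ shows that any two Gibbs states agree on every finite set.

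**Stage 4: the hidden bit.** Condition instead on $G_{0,N}$ and the cells from $N$ onwards. Then $x_k$ has law proportional to $T^{N-k}(x_N,\cdot)\zeta_k(\cdot)$. This converges to the uniform law on $\{00,11\}$, because $\zeta_k(00)=\zeta_k(11)$. Given either of these values, $p_0,\dots,p_{k-1}$ vanish and $f_0,\dots,f_{k-1}$ are independent uniform bits.

Since $\mu(\cdot\mid G_{0,N})\to\mu(\cdot\mid G)$ in TV, the same description holds given $G$, for every $k$. Hence
$$a_0=b_0=a_k\oplus f_0\oplus\dots\oplus f_{k-1}$$
is uniform and independent of $(f_n,p_n)_{n<k}$. As $k$ is arbitrary, it is independent of the whole middle row. ∎

### B.3 Proofs for Statements in Section 3.5

We use two standard facts about the ferromagnetic Ising model on a finite graph.

- The mean of a spin is increasing in the boundary condition. Under the plus condition, it decreases as the volume grows [6, Chapter 3].
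- With no field, the spins can be coupled with Bernoulli bond percolation of density $\tanh\beta$ so that open edges join equal spins. This is the Edwards–Sokal coupling combined with the comparison inequality [10, Chapters 1 and 3].

**Proof of Proposition 3.7.** A *cluster* is a maximal connected set of equal spins in $Q$.

**Stage 1: a Peierls bound.** We claim that, for $x,y\in Q$ and $s\ge0$,
$$\mathbb P(x,y\text{ lie in different clusters, both of diameter}\ge s)\le\pi(s):=C_1\sum_{m>s}m^23^me^{-2\beta m},\tag{6}$$
where $C_1$ is an absolute constant.

On this event, remove the cluster of $x$ and let $F'$ be the remaining component that contains $y$. Both $F'$ and $F=Q\setminus F'$ are connected and have diameter at least $s$. All edges between them join opposite spins. Let $m$ be the number of these edges.

One of $F,F'$ has diameter less than $m$. This is clear if $m\ge L$. If $m<L$, some row and some column contain no cut edge, so they lie in the same part. Every row or column meeting the other part then contains a cut edge. That part is connected, so its diameter is less than $m$.

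Hence $m>s$, and the cut lies within distance $m$ of $x$ or of $y$. Its dual edges form a self-avoiding path or circuit, so there are at most $C_1m^23^m$ possibilities. Flipping $F$ shows that a given cut has all its edges unsatisfied with probability at most $e^{-2\beta m}$. This proves (6).

Fix $\beta$ so that $\pi(0)\le1/4$ and $3(1-\tanh\beta)<1$. Then $\pi(s)$ decays exponentially.

**Stage 2: the spin $\theta$.** Let $B_x=\{y\in Q:|y-x|\le r\}$ for $x\in P$, and let $O=Q\setminus\bigcup_xB_x$. The boxes $B_x$ are disjoint and non-adjacent. The set $O$ contains $D$ and a central square $Q_0$ with $r+1$ sites per side.

Order the left-to-right crossing paths of $Q_0$. Let $\theta$ be the spin of the first monochromatic one, or the spin at a fixed corner of $Q_0$ if there is none. Then $\theta$ is an odd function of $\sigma_O$, so it is uniform. By the percolation coupling and a count of closed dual paths, a monochromatic crossing exists with probability at least $1-Ce^{-cr}$.

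Let $\mathcal C_x$ be the set of sites joined within $B_x$, by a path of spins $-\theta$, to a site at distance exactly $r$ from $x$. If $x\in\mathcal C_x$ and a crossing exists, then the event in (6) occurs with $s=r$ for some $y$ on the left side of $Q_0$. After adjusting the constants,
$$\mathbb P(x\in\mathcal C_x)\le Ce^{-cr}.\tag{7}$$

**Stage 3: the probes.** Given $\sigma_O$, the probes are independent, with means $M_x$. Let $\tau_x$ be the value of $M_x$ when $\sigma_O\equiv+1$. Monotonicity gives $|M_x|\le\tau_x\le\tanh4\beta$. For any $y\in O$,
$$\tau_x\ge\mathbb E[M_x\sigma_y]=\mathbb E[\sigma_x\sigma_y]\ge1-2\pi(0)\ge\tfrac12.$$

Now condition on $\sigma_O$ and $\mathcal C_x$. The sites of $B_x\setminus\mathcal C_x$ that are adjacent to $\mathcal C_x$, or at distance $r$ from $x$, have spin $\theta$. The other sites of $B_x\setminus\mathcal C_x$ have the Ising law with boundary condition $\theta$.

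If $x\notin\mathcal C_x$, the conditional mean of $\theta\sigma_x$ is therefore at least $\tau_x$. Together with (7), this gives
$$\mathbb E|M_x-\tau_x\theta|=\tau_x-\mathbb E[\theta\sigma_x]\le2Ce^{-cr}.$$

Replacing every $M_x$ by $\tau_x\theta$ changes the law of $(\sigma_P,\sigma_O)$ by at most $C|P|e^{-cr}$ in TV. After this replacement, $(\sigma_P,\sigma_D)$ has the ideal law, with $\kappa(\theta,\cdot)$ the conditional law of $\sigma_D$ given $\theta$. ∎

### B.4 Proof of the Main Theorem

We use two elementary operations on models given by positive factors. Each factor involves finitely many spins, and each spin occurs in finitely many factors.

**Summing out.** Suppose the spins outside a set $W$ are split into finite groups, and no factor involves two groups. Then restriction to $W$ is a bijection onto the Gibbs states of the model obtained by summing over each group. Given $\sigma_W$, the groups are independent with their finite-volume conditional laws.

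Indeed, the last statement is the DLR equation for finite unions of groups. Once it holds, take a finite $F\subset W$ together with finitely many groups, including all those that share a factor with $F$. The DLR equation for this set is equivalent to the DLR equation for $F$ in the reduced model. Such sets exhaust all spins.

**Summable changes.** Insert additional factors $e^{u_j}$ with $s=\sum_j\|u_j\|_\infty<\infty$. Then multiplication by $e^{\sum_ju_j}$, followed by normalization, is a bijection between the two sets of Gibbs states. It moves each state by at most $e^{2s}-1$ in TV. This follows directly from the DLR equations.

**Proof of Theorem 3.3.** It suffices to treat $d=2$. In higher dimension, we put the model on a coordinate plane and leave all other spins uncoupled.

**Stage 1: the model.** Write the strip model in spins $\theta_v=2z_v-1$, with couplings $K_{uv}$ and fields $H_v$. Those that meet column $i$ are bounded by $C_0(i+1)$ for a constant $C_0$. For a large integer $i_0$, put
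$$N_i=i+i_0,\qquad k_i=N_i^2,\qquad r_i=N_i^3,\qquad L_i=2N_i^6+1 .$$

For $v=(i,j)\in V$, take a square $Q_v$ of side $L_i$ centred at height $jL_i$. Stack the five squares of each column, and place the columns side by side from left to right. Give the edges inside each square the coupling $\beta$. Let $D_v$ be the intersection of $Q_v$ with the axis; it is empty unless $j=0$.

We choose probes in two steps.

- For each strip edge $uv$ whose leftmost column is $i$, choose $k_i$ lattice edges joining $Q_u$ to $Q_v$. Their endpoints are *paired probes*.
- On the sides of each square in column $i$, choose $k_i$ *field probes* and $k_i$ *spare probes*.

Each square of column $i$ then has at most $6k_i$ probes. We require them to be more than $2r_i+1$ apart and more than $r_i$ from the axis. A greedy choice achieves this for large $i_0$. Indeed, neighbouring squares are joined by at least $L_i/2$ edges, while earlier choices and the axis exclude only $O(N_i^5)$ positions.

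Proposition 3.7 now gives numbers $\tau_x$ and kernels $\kappa_v$. For a pair $xy$ attached to $uv$, and for a field probe $x$ of $Q_v$, define respectively
$$\tau_x\tau_y\tanh J_{xy}=\tanh(K_{uv}/k_i),\qquad \tau_x\tanh h_x=\tanh(H_v/k_i).\tag{8}$$
All remaining couplings and fields are zero. We have $\tau_x\ge\frac12$, and the right sides of (8) are $O(1/i_0)$ uniformly. So (8) is solvable and property 1 holds for large $i_0$.

**Stage 2: the ideal model.** Consider an auxiliary model whose spins are the $\theta_v$ and the probes. It has the interactions (8) and a factor $(1+\tau_x\theta_v\sigma_x)/2$ for each probe $x$ of $Q_v$.

Summing out a pair of probes gives
$$\cosh J_{xy}\,\big(1+\theta_u\theta_v\,\tau_x\tau_y\tanh J_{xy}\big)\ \propto\ \exp(K_{uv}\theta_u\theta_v/k_i).$$
Similarly, a field probe gives a multiple of $\exp(H_v\theta_v/k_i)$, and a spare probe gives a constant. The reduced model is thus exactly the strip model. By Proposition 3.6, the ideal model has a unique Gibbs state $\tilde\mu$.

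Extend $\tilde\mu$ to the axis by drawing $\sigma_{D_v}\sim\kappa_v(\theta_v,\cdot)$ independently, and by giving the axis sites outside the squares independent uniform spins. The axis is then a randomized function of the middle row of the strip.

Let $A_\pm$ be the majority of the spare probes of $Q_{(0,\pm1)}$, with ties broken arbitrarily. By Hoeffding's inequality,
$$\tilde\mu(A_\pm\ne\theta_{(0,\pm1)})\le e^{-k_0/8}\le0.01$$
for large $i_0$. Proposition 3.6 gives, for every $\psi$,
$$\tilde\mu(A_+\ne A_-)\le0.03,\qquad\tilde\mu\big(A_+\ne\psi(\sigma_{\rm axis})\big)\ge\tfrac{0.99}{2}-0.01=0.485.\tag{9}$$

**Stage 3: comparison.** Let $\xi_v$ be the vector of probe spins in $Q_v$. Let $\rho_v$ and $\tilde\rho_v$ be the free Ising law and the ideal law of $(\xi_v,\sigma_{D_v})$.

Every value of $\xi_v$ has ideal probability at least $c_0^{6k_i}$, where $c_0=(1-\tanh4\beta)/2$. Put
$$\eta_v=6Ck_i\,e^{-cr_i}\,c_0^{-6k_i}.$$
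Proposition 3.7 implies, for every value $\xi$,
$$\Big|\frac{\rho_v(\xi)}{\tilde\rho_v(\xi)}-1\Big|\le\eta_v,\qquad \mathrm{TV}\big(\rho_v(\cdot\mid\xi),\tilde\rho_v(\cdot\mid\xi)\big)\le2\eta_v.\tag{10}$$
Since $r_i=N_i^3$ and $k_i=N_i^2$, we have $\sum_v\eta_v\to0$ as $i_0\to\infty$.

In the lattice model, sum out all spins other than the probes. The result has the factors $\rho_v(\xi_v)$ and the interactions (8). In the ideal model, sum out the spins $\theta_v$. The result has the factors $\tilde\rho_v(\xi_v)$ and the same interactions.

By (10), these two probe models differ by a summable change. Hence the lattice model has a unique Gibbs state $\mu$, which is property 2. Moreover, the probe laws under $\mu$ and $\tilde\mu$ differ by $O(\sum_v\eta_v)$ in TV.

Given all probes, the segments $\sigma_{D_v}$ are independent in both models, with laws $\rho_v(\cdot\mid\xi_v)$ and $\tilde\rho_v(\cdot\mid\xi_v)$. By (10) again, the joint laws of the probes and the whole axis differ by at most $0.01$ when $i_0$ is large. Property 3 now follows from (9).

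**Stage 4: failure of the Markov property.** Suppose that $A_+$ and $A_-$ were conditionally independent given the axis. Let $u$ and $v$ be their conditional probabilities of being $+1$, and let $\psi$ be a most likely value of $A_+$. Then
$$0.05\ge\mu(A_+\ne A_-)=\mathbb E[u(1-v)+(1-u)v]\ge\mathbb E\min(u,1-u)=\mu(A_+\ne\psi)\ge0.45,$$
a contradiction. ∎

### B.5 Proofs for Statements in Section 4

**Proof of Corollary 4.1.** The unique Gibbs state is a limit of finite-volume laws, so it is a measurable, translation-covariant function of $\Phi$. Theorem 3.5 therefore applies to any time function that has stationary increments and is independent of $\Phi$.

For a periodic set, take the three-layer time function of §3.1 and shift it uniformly over a fundamental domain. The zero shift has positive probability, which proves part 1.

For a half-space, normalize $|u|=1$ in the sup norm and take $t(x)=\lfloor u\cdot x-s\rfloor$ with $s$ uniform on $[0,1)$. This is a time function with stationary increments, and $\partial\{t<k\}=\{t=k\}$. Fubini's theorem gives part 3.

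If $u$ is rational, the set $u\cdot\mathbb Z^d$ is discrete. Every half-space with normal $u$ then equals $\{t<k\}$ for some $k$ and a set of $s$ of positive measure. This gives part 2. ∎

**Proof of Corollary 4.2.** Take $t(x)=x_1$; the other directions are identical. By Theorem 3.5, $m=\mathrm{proj}_{\mathcal M}(\mu)$ is almost surely Gibbs. It agrees with $\mu$ on $\{x_1\in\{0,1\}\}$. Following [14], we show that this forces $m=\mu$.

Suppose the two states agree on a set $W$, and that $x\in W$ has exactly one neighbour $y\notin W$. Let $F\subset W$ be finite and contain $x$ and its other neighbours. For either state $\lambda$,
$$\lambda(\sigma_F)=\sum_{\sigma_y=\pm1}\frac{1+\sigma_x\tanh(\ell+J_{xy}\sigma_y)}2\;\lambda(\sigma_{F\setminus x},\sigma_y),$$
where $\ell$ depends only on $\sigma_{F\setminus x}$.

The two choices of $\sigma_x$ give two linear equations for the two numbers $\lambda(\sigma_{F\setminus x},\pm1)$. The system is invertible because $J_{xy}\ne0$. The DLR equation at $x$ then determines $\lambda(\sigma_F,\sigma_y)$. So the two states agree on $W\cup\{y\}$.

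Adding sites one at a time extends the agreement to the next hyperplane on either side, and then to all of $\mathbb Z^d$. Hence $\mu=m$, and its layers form a Markov chain. ∎
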